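# A short proof of the transfer learning guarantees for tensor Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning allows a tensor Gaussian graphical model to be estimated from a small target sample with the help of related studies. Ren, Zhen and Wang introduced an estimator for this task, with error bounds and a graph recovery guarantee. We prove their three theorems on informative auxiliary domains by one short deterministic argument, after correcting a misplaced transpose. The argument consists of a scalar thresholding bound, one comparison of objective values and one test vector, and it dispenses with two of the original assumptions. Their fourth theorem, which allows non-informative domains, is false as stated: no estimator attains its rate. We recover all of its conclusions under a separation condition, with one screening step added to the weights.

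## 1 Introduction

Measurements in neuroimaging and genomics often come as arrays, indexed for instance by brain region and time. Tensor Gaussian graphical models (GGMs) describe conditional independence in such data through one sparse precision matrix per mode (He et al., 2014; Lyu et al., 2020). A single site may have too few subjects to estimate these matrices well, which makes it attractive to borrow data from other sites.

The statistical theory of such borrowing has grown quickly. Li et al. (2022) treat sparse linear regression, and Tian and Feng (2023) treat generalized linear models. For vector-valued GGMs, Li et al. (2023) introduce the divergence matrix and the Trans-CLIME estimator, while Zhao et al. (2024) and Yang et al. (2026) work with other notions of similarity. Ren, Zhen and Wang (2022), henceforth RZW, carry the divergence matrix over to tensors. Their Theorems 1–3 give the main error rate and graph recovery when every auxiliary domain is informative. Their Theorem 4 asserts the same guarantees for data-adaptive weights when at least one domain is informative.

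This paper revisits these results in three ways. First, we prove Theorems 1–3 with their original rates and tuning parameters. The closest earlier argument, for Trans-CLIME, passes through an intermediate estimator and a case distinction. Graph recovery is usually proved by building a primal–dual witness and controlling a perturbed inverse (Wainwright, 2009; Ravikumar et al., 2011). None of these devices is needed here. Second, we show that RZW's Theorem 4 cannot be proved at its stated strength, by giving two counterexamples. Third, we prove a corrected form of that theorem by the same short argument.

The individual tools are known. The thresholding bound is classical (Donoho and Johnstone, 1994), and the comparison of objective values is the lasso argument of Bickel et al. (2009). Reading the support directly from the optimality conditions, and replacing a Gram matrix by its population version, are ideas of van de Geer and Bühlmann (2009). Our first counterexample is a tensor version of the two-source obstruction of Chakraborty and Maity (2026). Screening under a separation condition follows Tian and Feng (2023).

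All references to RZW are to the arXiv text. That text defers its proofs to a supplement, and we have consulted neither the supplement nor the later journal version.

Section 2 fixes notation, Section 3 describes the estimator, and Section 4 states the results. Section 5 is a short discussion. The proofs are in the Supporting Information, whose Part A contains the main argument.

## 2 Preliminaries

### 2.1 Notations

For a matrix $A$, let $\|A\|_{q,\infty}$ be the largest $\ell_q$-norm of a column, $\|A\|_{\max}$ the largest absolute entry, and $\|A\|_F$ the Frobenius norm. The norm $\|\cdot\|_{1,\infty}$ is submultiplicative, and
$$
\|AB\|_{\max}\le \|A\|_{\max}\|B\|_{1,\infty},\qquad \|AB\|_{\max}\le\|A^\top\|_{1,\infty}\|B\|_{\max}.
$$
We write $e_j$ for the $j$-th coordinate vector, $[K]=\{1,\dots,K\}$, and $\wedge,\vee$ for minimum and maximum. Soft thresholding is $\mathcal T(y,\lambda)=\operatorname{sign}(y)(|y|-\lambda)_+$, applied entrywise to matrices. Parameters without a hat or tilde are true values.

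### 2.2 Tensor GGMs

A tensor $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_M}$ has law $\mathrm{TN}(0;\Sigma_1,\dots,\Sigma_M)$ if $\operatorname{vec}(\mathcal X)\sim N(0,\Sigma_M\otimes\cdots\otimes\Sigma_1)$. Put $p=\prod_mp_m$ and $\bar p=\max_mp_m\ge2$. The mode-$m$ graph is the support $S_m$ of $\Omega_m=\Sigma_m^{-1}$. Let $S_{mj}$ be the support of its $j$-th column, and let $\bar s=\max_{m,j}|S_{mj}|$. The factors are identified by prescribing $\|\Omega_m\|_F$. RZW use the unit normalization $\|\Omega_m\|_F=1$.

Given $n$ observations with mode-$m$ matricizations $\mathcal X_{i(m)}$, and positive definite working matrices $\tilde\Omega_l$ of the prescribed norm, define
$$
W_m=\frac{p_m}{np}\sum_{i=1}^n\mathcal X_{i(m)}\Big(\bigotimes_{l\ne m}\tilde\Omega_l\Big)\mathcal X_{i(m)}^\top, \tag{1}
$$
with the factors in decreasing order of $l$. The Tlasso algorithm of Lyu et al. (2020) sweeps through the modes. It replaces $\tilde\Omega_m$ by the minimizer of
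$$
\operatorname{tr}(W_m\Theta)-\log\det\Theta+\mu\sum_{i\ne j}|\Theta_{ij}|,\qquad \mu\asymp\sqrt{p_m\log p_m/(np)},
$$
rescaled to the prescribed norm.

## 3 The transfer method

We observe $n$ tensors from the target law $\mathrm{TN}(0;\Sigma_1,\dots,\Sigma_M)$ and $n_k$ tensors from $\mathrm{TN}(0;\Sigma_1^{(k)},\dots,\Sigma_M^{(k)})$ for each $k\in[K]$. All observations are independent, $M$ and $K$ are fixed, and $N=\sum_kn_k$.

### 3.1 Divergence matrix

Domain $k$ is compared with the target through $\Delta_m^{(k)}=\Omega_m\Sigma_m^{(k)}-I$. For nonnegative weights $\alpha_k$ with sum one, set $G_m=\sum_k\alpha_k\Sigma_m^{(k)}$ and $\Delta_m=\sum_k\alpha_k\Delta_m^{(k)}$. Then
$$
G_m=\Sigma_m(I+\Delta_m),\qquad G_m\Omega_m=I+\Delta_m^\top. \tag{2}
$$

### 3.2 Separable transfer estimation

*Step 1.* Run Tlasso in each domain. Let $\hat\Omega_m^{(0)}$ be its output on the target. Let $\hat\Sigma_m^{(k)}$ be the matrix (1) for domain $k$, evaluated at that domain's output. Put $\hat G_m=\sum_k\alpha_k\hat\Sigma_m^{(k)}$, which is positive semidefinite.

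*Step 2(a).* Put $\hat B_m=\hat\Omega_m^{(0)}\hat G_m-I$ and $\hat\Delta_m=\mathcal T(\hat B_m,\lambda_1)$.

*Step 2(b).* Take the $j$-th column of $\hat\Omega_m$ to be a minimizer of
$$
F(\theta)=\tfrac12\theta^\top\hat G_m\theta-\theta^\top(I+\hat\Delta_m^\top)e_j+\lambda_2\sum_{i\ne j}|\theta_i|. \tag{3}
$$

RZW print (3) with $\hat\Delta_m$ in place of $\hat\Delta_m^\top$. The transpose is dictated by (2), and it is present in Li et al. (2023). Without it, the population loss is minimized by $G_m^{-1}\Omega_mG_m$, so the estimator is inconsistent for fixed non-commuting $G_m$ and $\Omega_m$. Remark 2 gives a regime in which our proof also covers the printed version.

### 3.3 Construction of weights

Let $\hat\Delta_m^{(k)}=\hat\Omega_m^{(0)}\hat\Sigma_m^{(k)}-I$. RZW consider the sample-size weights $\alpha_k=n_k/N$ and the adaptive weights
$$
\alpha_k\propto n_k/\hat h_k,\qquad \hat h_k=\max_m\|\hat\Delta_m^{(k)}\|_{1,\infty}. \tag{4}
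$$
We will also use *screened* weights, by which we mean any weights supported on
$$
\hat{\mathcal A}=\{k:\hat d_k\le2\min_l\hat d_l\},\qquad \hat d_k=\max_m\|\hat\Delta_m^{(k)}\|_{\max}.
$$
One example is (4), restricted to $\hat{\mathcal A}$ and renormalized.

## 4 Statistical properties

The relevant noise levels are
$$
\epsilon=\sqrt{\frac{\bar p\log\bar p}{np}},\qquad \epsilon_k=\sqrt{\frac{\bar p\log\bar p}{n_kp}},\qquad \eta=\sqrt{\frac{\bar p\log\bar p}{Np}}.
$$
We begin with the standing assumptions of RZW.

**Condition 1.** In every domain and mode, the precision matrix has bounded $\|\cdot\|_{1,\infty}$-norm, and its eigenvalues lie in $[1/C_1,C_1]$ for a constant $C_1$.

**Condition 2.** We have $\bar s\epsilon\to0$ and $p_1\asymp\cdots\asymp p_M$. For each $m$, write $\Gamma=\Sigma_m\otimes\Sigma_m$ and $S=S_m$. The norms $\|\Sigma_m\|_{1,\infty}$ and $\|\Gamma_{SS}^{-1}\|_{1,\infty}$ are bounded, and $\max_{e\notin S}\|\Gamma_{eS}\Gamma_{SS}^{-1}\|_1\le1-C_2$ for a constant $C_2>0$.

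**Lemma 1** (Lyu et al., 2020). *Under Conditions 1 and 2 and the unit normalization, for all $m$ and $k$,*
$$
\|\hat\Omega_m^{(0)}-\Omega_m\|_{\max}=O_p(\epsilon),\quad 
\|\hat\Omega_m^{(0)}-\Omega_m\|_{1,\infty}=O_p(\bar s\epsilon),\quad 
\|\hat\Sigma_m^{(k)}-\Sigma_m^{(k)}\|_{\max}=O_p(\epsilon_k). \tag{5}
$$

These are single-domain rates and involve no transfer; see Theorem 3.9 and Lemma S.3 of Lyu et al. The middle bound is the first one combined with the absence of false edges.

Taken literally, the unit normalization and Condition 1 force $p_m\le C_1^2$. Lemma 1 then has a short proof, given in Part D, so the theorems below need no imported result in RZW's stated setting. RZW evidently also intend growing dimensions, which requires a scale such as $\|\Omega_m\|_F^2=p_m$. For that reading we take (5) as the input, as they do. Lyu et al. derive these rates under further side conditions, including $O(p_m)$ edges per mode. Our proofs of the theorems use the accuracy of Step 1 only through (5), and use neither the normalization nor a bound on the dimensions. They therefore cover both readings.

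For $h>0$, the informative domains are
$$
\mathcal A=\Big\{k:\max_m\big(\|\Delta_m^{(k)}\|_{1,\infty}+\|\Delta_m^{(k)\top}\|_{1,\infty}\big)\le h\Big\}.
$$
Throughout, we use RZW's tuning parameters
$$
\lambda_1=C(1+h)\epsilon,\qquad \lambda_2=C\big(\sqrt{\delta_h/\bar s}+\eta\big),\qquad \delta_h=h\,\{h\wedge(1+h)\epsilon\}, \tag{6}
$$
with $C$ sufficiently large. Since (5) is an $O_p$ statement, this means that for each $\gamma>0$, every large enough $C$ gives the conclusions with probability eventually at least $1-\gamma$. If the bounds in (5) hold with fixed constants and probability tending to one, then a single $C$ gives the conclusions with probability tending to one.

### 4.1 All auxiliary domains are informative

**Condition 3.** $\mathcal A=[K]$.

**Theorem 1.** *Suppose Conditions 1–3 hold, $n\le N$, and $\alpha_k=n_k/N$. Then $\|\hat\Delta_m-\Delta_m\|_{2,\infty}^2=O_p(\delta_h)$ for each $m$.*

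**Theorem 2.** *Under the assumptions of Theorem 1, the minimum in (3) is attained, and every choice of minimizers satisfies*
$$
\|\hat\Omega_m-\Omega_m\|_{2,\infty}^2\vee\frac1{p_m}\|\hat\Omega_m-\Omega_m\|_F^2=O_p\Big(\frac{\bar s\,\bar p\log\bar p}{(N+n)p}+\delta_h\Big).
$$

Recovering the graph takes two more conditions.

**Condition 4.** For the weights in use, uniformly over $m$, $j$ and $J=S_{mj}$, the norm $\|([G_m]_{JJ})^{-1}\|_{1,\infty}$ is bounded, and $\max_{i\notin J}\|([G_m]_{JJ})^{-1}[G_m]_{Ji}\|_1\le1-C_3$ for a constant $C_3>0$.

**Condition 5.** $\max_m\max_{k\in\mathcal A}\|\Delta_m^{(k)}\|_{\max}\lesssim h/\bar s$.

**Theorem 3.** *Under the assumptions of Theorem 1 and Conditions 4 and 5, the support of $\hat\Omega_m$ is contained in $S_m$, and*
$$
\|\hat\Omega_m-\Omega_m\|_{\max}=O_p\Big(\sqrt{\frac{\delta_h}{\bar s}}+\sqrt{\frac{\bar p\log\bar p}{(N+n)p}}\Big).
$$
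*If every nonzero entry of $\Omega_m$ exceeds a sufficiently large multiple of this rate in absolute value, then $\hat\Omega_m$ has support $S_m$ and the correct signs.*

**Remark 1.** These are Theorems 1–3 of RZW. Their Theorem 3 also assumes that $h$ and $\|G_m\|_{1,\infty}$ are bounded, and neither assumption is needed. The size of $K$ and the form of the weights enter the proof only through the bound $\|\hat G_m-G_m\|_{\max}=O_p(\eta)$. In particular, when $n_1\asymp\cdots\asymp n_K$, the theorems hold for arbitrary data-dependent weights, including (4).

### 4.2 At least one informative auxiliary domain

**Condition 6.** $h\lesssim\bar s\epsilon$ and $\mathcal A\neq\emptyset$. Moreover, $n_1\asymp\cdots\asymp n_K$ and $n\le N_{\mathcal A}=\sum_{k\in\mathcal A}n_k$.

RZW's Theorem 4 replaces Condition 3 by Condition 6 and uses the weights (4). It asserts the conclusions of Theorems 2 and 3 with $N_{\mathcal A}$ in place of $N$, with Conditions 4 and 5 imposed only on the informative domains.

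To see that this fails, take
$$
K=2,\quad p_1=\cdots=p_M=d,\quad \bar s=1,\quad n_1=n_2\gg n\log d,\quad h=\eta.
$$
Put $\nu=nd^{M-1}$ and $t=1/(2\sqrt\nu)$, and suppose $\log d\ll\nu$. The assertion would give $\|\hat\Omega_1-\Omega_1\|_{\max}\le\|\hat\Omega_1-\Omega_1\|_{2,\infty}=O_p(\eta)=o_p(t)$.

**Proposition 1.** *In this setting, with the scale $\|\Omega_m\|_F^2=d$, there are models that satisfy all hypotheses of RZW's Theorem 4 and have the following properties.*

*(i) In one of two such models, which share the same $h$, $\bar s$ and $N_{\mathcal A}$, any given estimator of $\Omega_1$ has max-norm error at least $t/2$ with probability at least $1/4$.*

*(ii) For fixed $d$, the weights (4) fail even when the non-informative domain stays a constant distance from the target. For every large $C$ and all large $n$, there is such a model in which $\|\hat\Omega_1-\Omega_1\|_{\max}\ge t/4$ with probability at least $1/8$.*

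*For fixed $d$, both statements also hold under the unit normalization, with the error thresholds divided by $\sqrt d$.*

Part (i) shows that an assumption must be added. Part (ii) shows that separating the domains is not enough unless the weights change too. Write $d_k=\max_m\|\Delta_m^{(k)}\|_{\max}$, and consider the separation condition
$$
d_k\gg\epsilon+\min_{l\in\mathcal A}d_l\qquad\text{for every }k\notin\mathcal A. \tag{7}
$$

**Theorem 4.** *Suppose Conditions 1, 2 and 6 hold, and replace $N$ by $N_{\mathcal A}$ in $\eta$, in (6) and in the rates.*

*(a) Under (7), screened weights are supported on $\mathcal A$ with probability tending to one, and they yield the conclusion of Theorem 2. If Conditions 4 and 5 also hold, they yield the conclusions of Theorem 3.*

*(b) If $h\ge36\bar s\epsilon$, the conclusion of Theorem 2 holds without (7) and for arbitrary weights, including (4).*

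Part (b) confirms RZW's column-wise and Frobenius bounds at the top of the permitted range of $h$. There the rate is $\bar s\epsilon^2$, which the target sample achieves alone. Part (a) gives the intended improvement when $N_{\mathcal A}\gg n$ and $h\ll\bar s\epsilon$.

## 5 Discussion

The proof is short because each column of the estimator is a lasso whose residual has two parts. The error in the divergence matrix is small in $\ell_2$, and the auxiliary sampling error is small in $\ell_\infty$. The penalty (6) absorbs both at once. The resulting $\ell_1$ error bound then lets us write the optimality conditions with the population matrix, where Condition 4 applies directly.

The domains in Proposition 1(i) are separated by order $\epsilon/\sqrt{\log\bar p}$, while (7) asks for more than $\epsilon$. We have not closed this logarithmic gap, nor determined the best possible rate without separation when $\bar s$ diverges.

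## Supporting Information

### A. Proofs of Theorems 1–3

Fix a mode and drop the index $m$. Since $\sum_k(n_k/N)\epsilon_k\le\sqrt K\eta$, (5) gives $\|\hat G-G\|_{\max}=O_p(\eta)$. Since $\bar s\epsilon\to0$, it also gives $\|\hat\Omega^{(0)}\|_{1,\infty}=O_p(1)$. So for a large constant $L\ge1$, with the required probability,
$$
\|\hat\Omega^{(0)}-\Omega\|_{\max}\le L\epsilon,\qquad\|\hat\Omega^{(0)}\|_{1,\infty}\le L,\qquad\|\hat G-G\|_{\max}\le L\eta. \tag{A.1}
$$
Enlarge $L$ to dominate all the bounds in the conditions, including $C_1$ and $1/C_3$. Take $C\ge32L^3$. Since $\eta\le\epsilon$, we eventually have $288L^3\bar s\eta\le1$.

The rest is deterministic. By convexity, the eigenvalues of $G$ lie in $[1/L,L]$, and $\|\Delta\|_{1,\infty}+\|\Delta^\top\|_{1,\infty}\le h$.

**Proof of Theorem 1.** We have
$$
\hat B-\Delta=(\hat\Omega^{(0)}-\Omega)G+\hat\Omega^{(0)}(\hat G-G), \tag{A.2}
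$$
and $\|G\|_{1,\infty}\le L(1+h)$ by (2). Hence $\|\hat B-\Delta\|_{\max}\le L^2(1+h)\epsilon+L^2\eta\le\lambda_1$.

Now $\hat\Delta_{ij}$ is the point of $[\hat B_{ij}-\lambda_1,\hat B_{ij}+\lambda_1]$ nearest to zero, and this interval contains $\Delta_{ij}$. So $\hat\Delta_{ij}$ lies between $0$ and $\Delta_{ij}$, and within $2\lambda_1$ of $\Delta_{ij}$. As $|\Delta_{ij}|\le h$,
$$
(\hat\Delta_{ij}-\Delta_{ij})^2\le|\Delta_{ij}|\,(h\wedge2\lambda_1)\le2C\,|\Delta_{ij}|\,\delta_h/h. \tag{A.3}
$$
The sum over any column, or any row, is at most $2C\delta_h$. ∎

**Proof of Theorem 2.** Fix $j$, and write $\omega=\Omega e_j$, $J=\operatorname{supp}(\omega)$ and $\lambda=\lambda_2$. Note that $j\in J$, so every coordinate outside $J$ is penalized. By (2), the residual $r=(I+\hat\Delta^\top)e_j-\hat G\omega$ equals $v+w$, where
$$
v=(\hat\Delta-\Delta)^\top e_j,\qquad w=(G-\hat G)\omega.
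$$
We have just shown $\|v\|_2^2\le2C\delta_h$, and (A.1) gives $\|w\|_\infty\le L^2\eta$. In particular,
$$
\|v\|_2\le\lambda\sqrt{\bar s},\qquad\|w\|_\infty\le\lambda/2. \tag{A.4}
$$

Let $u$ be any vector with $F(\omega+u)\le F(\omega)$. Expanding $F$ gives
$$
\tfrac12u^\top\hat Gu\le r^\top u+\lambda\big(\|u_J\|_1-\|u_{J^c}\|_1\big)\le r^\top u+2\lambda\sqrt{\bar s}\,\|u\|_2-\lambda\|u\|_1.
$$
By (A.4), $r^\top u\le\lambda\sqrt{\bar s}\|u\|_2+\frac\lambda2\|u\|_1$. Therefore
$$
u^\top\hat Gu+\lambda\|u\|_1\le6\lambda\sqrt{\bar s}\,\|u\|_2. \tag{A.5}
$$
Both terms on the left are nonnegative. The second gives $\|u\|_1\le6\sqrt{\bar s}\|u\|_2$, so that
$$
u^\top\hat Gu\ge\|u\|_2^2/L-L\eta\|u\|_1^2\ge\|u\|_2^2/(2L).
$$
Using this in (A.5), we obtain
$$
\|u\|_2\le12L\lambda\sqrt{\bar s},\qquad\|u\|_1\le72L\lambda\bar s. \tag{A.6}
$$

Thus $\{F\le F(\omega)\}$ is compact, a minimizer exists, and every minimizer obeys (A.6). Finally, $\bar s\lambda^2\le2C^2(\delta_h+\bar s\eta^2)$, $1/N\le2/(N+n)$, and $\|A\|_F^2\le p_m\|A\|_{2,\infty}^2$. ∎

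**Proof of Theorem 3.** Let $\omega+u$ be a minimizer. Optimality gives $\hat Gu=r-\lambda z$ for a subgradient $z$ with $\|z\|_\infty\le1$ and $z_iu_i=|u_i|$ for $i\notin J$. Rewrite this as
$$
Gu=g-\lambda z,\qquad g=r+(G-\hat G)u. \tag{A.7}
$$
Condition 5 and (A.3) give $\|v\|_\infty^2\le2CL\delta_h/\bar s$. Since $C\ge32L^3$, it follows that $\|r\|_\infty\le\lambda/(4L)$. By (A.6), $\|(G-\hat G)u\|_\infty\le72L^2\bar s\eta\lambda\le\lambda/(4L)$. Hence $\|g\|_\infty\le\lambda/(2L)$.

Put $\tau=\|u_{J^c}\|_1$, and define the test vector $x$ by
$$
x_{J^c}=u_{J^c},\qquad x_J=-G_{JJ}^{-1}G_{JJ^c}u_{J^c}.
$$
Since $Gx$ vanishes on $J$ and $u-x$ vanishes off $J$, we have $x^\top Gu=x^\top Gx\ge0$. Condition 4 gives $\|x_J\|_1\le(1-1/L)\tau$, and hence $x^\top z\ge\tau/L$. Multiplying (A.7) by $x^\top$ yields
$$
0\le x^\top g-\lambda x^\top z\le\Big(2-\frac1L\Big)\frac{\lambda\tau}{2L}-\frac{\lambda\tau}L=-\frac{\lambda\tau}{2L^2}.
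$$
So $\tau=0$, and there are no false edges.

The rows of (A.7) indexed by $J$ now read $u_J=G_{JJ}^{-1}(g-\lambda z)_J$. This gives $\|u\|_\infty\le2L\lambda$, which is the stated rate. Every entry of $\omega$ larger than $2L\lambda$ in absolute value keeps its sign. ∎

**Remark 2.** For the printed version of (3), the only change is that $v_i=\hat\Delta_{ij}-\Delta_{ji}$, so $|v_i|\le|\Delta_{ij}|+|\Delta_{ji}|$. Suppose Condition 5 holds and $h\le L\bar s\epsilon$. Then $\|v\|_1\le h$, $\|v\|_\infty\le2Lh/\bar s$ and $h^2/\bar s\le L\delta_h$. Hence $\|v\|_2^2\le2L^2\delta_h$ and $\|v\|_\infty^2\le4L^3\delta_h/\bar s$. These imply the two bounds on $v$ used above, so Theorems 2 and 3 hold for the printed version in this regime.

### B. Proof of Proposition 1

Choose $a>b>0$ with $a-b=t$ and $a^2+b^2=2$, and put
$$
\Omega^+=\operatorname{diag}(a,b,1,\dots,1),\qquad\Omega^-=\operatorname{diag}(b,a,1,\dots,1).
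$$
In every domain, all modes other than the first have identity precision matrix. In each model below, all matrices are diagonal with diagonal entries of order one, and exactly one auxiliary domain is informative, having the same law as the target. All hypotheses, including the minimum signal conditions, therefore hold.

(i) Give the two auxiliary domains the mode-1 precision matrices $\Omega^+$ and $\Omega^-$. The target has $\Omega^+$ in one model and $\Omega^-$ in the other. The mismatched domain is non-informative, because its divergence matrix has the entry $a/b-1>t\gg h$.

The auxiliary data have the same law in both models. The target data consist of $\nu$ independent mode-1 fibers. The Kullback–Leibler divergence between the models is thus
$$
\frac\nu2\Big(\frac ab+\frac ba-2\Big)=\frac{\nu t^2}{2-t^2}\le\frac14.
$$
By Pinsker's inequality, their total variation distance is below $1/2$. We conclude by Le Cam's two-point argument. No estimate of the $(1,1)$ entry is at distance less than $t/2$ from both $a$ and $b$. So the two probabilities of an error of at least $t/2$ sum to at least $1/2$.

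(ii) The estimator $\hat\Omega_1^{(0)}$ uses only target data. By (i), we can choose $\Omega_1\in\{\Omega^+,\Omega^-\}$ so that $E=\hat\Omega_1^{(0)}-\Omega_1$ satisfies $\|E\|_{\max}\ge t/2$ with probability at least $1/4$. Let domain 1 have the target law, and give domain 2 the mode-1 precision matrix $\operatorname{diag}(1/2,\sqrt7/2,1,\dots,1)$. We work in mode 1 and drop its index.

Part D gives (5). Hence $\hat h_1\to0$, $\hat h_2\to1$ and $\hat G\to I$ in probability. Also $\hat\Delta^{(1)}=E\Sigma+O_p(\eta)$ with $\Sigma\to I$, so
$$
\hat h_1\ge(1-o(1))\|E\|_{\max}-o_p(t).
$$
The $(1,1)$ entry of the pooled divergence matrix is
$$
\Delta_{11}=\frac{\hat h_1}{\hat h_1+\hat h_2}\,(2\Omega_{11}-1)=(1+o_p(1))\,\hat h_1.
$$
It is therefore at least $t/3$ with probability at least $1/4-o(1)$.

By (A.2), $\hat B-\Delta=O_p(\epsilon)$. For large $C$ we thus have $\lambda_1/2\ge t$, and $|\hat B_{11}-\Delta_{11}|\le\lambda_1/2$ with probability at least $15/16$. Thresholding either returns zero or moves $\hat B_{11}$ by exactly $\lambda_1$. On the intersection of the two events, either outcome gives $|\hat\Delta_{11}-\Delta_{11}|\ge t/3$.

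Let $u$ be the error in the first column of $\hat\Omega$. Its first coordinate is unpenalized, so optimality gives
$$
(\hat Gu)_1=\hat\Delta_{11}-\Delta_{11}+O_p(\eta).
$$
Hence $\|u\|_\infty\ge t/4$ with probability at least $3/16-o(1)$. Only a diagonal entry of $\hat\Delta$ is involved, so the conclusion holds with or without the transpose in (3).

For the unit normalization, divide every precision matrix by $\sqrt d$. The divergence matrices and the Kullback–Leibler divergence are unchanged, while $\Sigma$ and $\hat G$ now tend to $\sqrt d\,I$. The same arguments give both thresholds divided by $\sqrt d$. ∎

### C. Proof of Theorem 4

Under Condition 6, $\epsilon_k\asymp\eta\le\epsilon$ for every $k$. So (A.1) holds simultaneously for all weights. We drop the mode index and write $E=\hat\Omega^{(0)}-\Omega$.

(a) Since $\Sigma^{(k)}=\Sigma(I+\Delta^{(k)})$,
$$
\hat\Delta^{(k)}-\Delta^{(k)}=E\Sigma+E\Sigma\Delta^{(k)}+\hat\Omega^{(0)}(\hat\Sigma^{(k)}-\Sigma^{(k)}).
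$$
By (5), the max norms of the three terms are $O_p(\epsilon)$, $O_p(\bar s\epsilon)\,d_k$ and $O_p(\epsilon)$. Thus $\hat d_k=(1+o_p(1))d_k+O_p(\epsilon)$. By (7), $\hat{\mathcal A}\subseteq\mathcal A$ with probability tending to one. On that event only informative domains carry weight, and Part A applies unchanged.

(b) By (5), we may add $\|E\|_{1,\infty}\le L\bar s\epsilon$ to (A.1). Then $\|Ee_j\|_2\le L\sqrt{\bar s}\,\epsilon$. Since $\hat B^\top=\hat G\hat\Omega^{(0)}-I$, the residual can also be split as $r=v+w$ with
$$
v=GEe_j,\qquad w=(\hat\Delta-\hat B)^\top e_j+(\hat G-G)Ee_j.
$$
Eventually $h\le1$, and so
$$
\|v\|_2\le L^2\sqrt{\bar s}\,\epsilon,\qquad\|w\|_\infty\le\lambda_1+L^2\bar s\eta\epsilon\le3C\epsilon.
$$
On the other hand, $h\ge36\bar s\epsilon$ gives $\delta_h\ge36\bar s\epsilon^2$ and $\lambda_2\ge6C\epsilon$. Hence (A.4) holds. From (A.4) onward, the proof of Theorem 2 does not use informativeness. ∎

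### D. Proof of Lemma 1

The dimensions are bounded, so $\epsilon\asymp n^{-1/2}$ and all matrix norms are equivalent. The argument works for any fixed prescribed norm.

By Chebyshev's inequality, the sample second moment of $\operatorname{vec}(\mathcal X)$ has error $O_p(n^{-1/2})$. The matrix (1) is linear in that moment. So, uniformly over the working matrices,
$$
W_m=c\,\Sigma_m+O_p(n^{-1/2}),\qquad c=\prod_{l\ne m}\frac{\operatorname{tr}(\Sigma_l\tilde\Omega_l)}{p_l}\asymp1. \tag{D.1}
$$
Optimality in the Tlasso update gives $\|\Theta^{-1}-W_m\|_{\max}\le\mu=O(n^{-1/2})$. Hence $\Theta=c^{-1}\Omega_m+O_p(n^{-1/2})$, and rescaling produces $\Omega_m+O_p(n^{-1/2})$. This proves the first two bounds.

After a full sweep, $c=1+O_p(n^{-1/2})$. Applying this and (D.1) to domain $k$ proves the third bound. If $n_k$ stays bounded, that bound only asserts tightness, which (D.1) gives directly. ∎
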